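# Two Bounds from One Inequality: A Short Proof of Conditional Neyman Orthogonality for the B-Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some confounders go unmeasured, observational data can only bound the conditional average treatment effect (CATE). The B-Learner of Oprescu et al. (2023) estimates sharp bounds by regressing a pseudo-outcome on covariates, and its guarantees rest on one theorem about the conditional bias of that pseudo-outcome. The theorem gives an absolute bound and a one-sided bound. These were proved separately, the first from a general theory of conditional moment restrictions and the second from the variational formula for conditional value at risk. We show that they are the endpoint cases of a single inequality, which we prove in three steps without outside results. The proof gives explicit constants, needs fewer boundedness conditions, and strengthens both bounds.

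## 1. Introduction

A treatment recommendation drawn from observational records can be wrong if treatment depended on something the records omit. Sensitivity analysis limits the strength of this hidden confounding and reports the range of effects that remain possible. The endpoints of that range must themselves be learned, so the analyst needs to know how far, and in which direction, first-stage errors can move them.

For the B-Learner, Theorem 1 of Oprescu et al. (2023) answers both questions. The pseudo-outcome is Neyman orthogonal. Up to constants, its bias is at most a propensity error times a regression error, plus a squared quantile error. Bias toward an interval that is too narrow is controlled by a product alone.

The original proof has two parts. For the absolute bound, it sets up three conditional moment equations, inverts their Jacobian, and records which first and second derivatives vanish. It then applies a pointwise version of Theorem 1 of Kallus and Oprescu (2023), which must be extracted from the proof of that theorem. For the one-sided bound, it starts a new calculation and invokes the minimizing property of the quantile in conditional value at risk (CVaR).

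Here we replace both parts by one observation. The bias is a positively weighted sum of two differences: from the true regression to the fitted one, and from the fitted one to the regression at the estimated quantile. The weights agree up to the propensity error. The differences add up to an integral that is visibly signed and of second order. No moment system, matrix, Taylor expansion or optimization result is needed.

**Related work.** The pseudo-outcome and the notions of double sharpness and double validity are due to Dorn et al. (2021). They establish these properties and the matching rate conditions for average effects, using the CVaR formula of Rockafellar and Uryasev (2000). Tan (2022) writes the transformed outcome in terms of the check loss and relates the estimating function to augmented inverse propensity weighting. Analogous guarantees are known for continuous treatments (Bonvini and Kennedy, 2022), networks (Schröder et al., 2026) and instruments (Olivas-Martinez and Tchetgen Tchetgen, 2026).

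Our ingredients are classical. Equation (4) is the usual doubly robust remainder calculation (see Kennedy, 2020), and an equivalent formula appears in the one-sided part of the original proof. Equation (5) is the expected form of Knight's identity (Knight, 1998; Koenker, 2005). The quadratic bound it implies is familiar in expected shortfall estimation (e.g., Sui et al., 2026, Appendix C.2). Our contribution is to combine them into inequality (3), which yields the whole theorem and the refinement in Corollary 1. We compare with the proof of Oprescu et al. because it is the only proof of the complete statement that we know.

## 2. Background and setup

An observation $Z=(X,A,Y)$ consists of covariates, a treatment $A\in\{0,1\}$, and an integrable real outcome $Y=Y(A)$. Write $e^*(x)=P(A=1\mid X=x)$. In the marginal sensitivity model (Tan, 2006), treatment is unconfounded given $X$ and a hidden variable $U$. The odds of treatment given $(X,U)$ must lie within a factor $\Lambda\ge1$ of the odds given $X$.

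**Notation.** Stars mark true quantities and hats mark estimates. A formula containing $\pm$ holds with all upper signs and with all lower signs. Put $\{b\}_+=\max(b,0)$, $\{b\}_-=\min(b,0)$, and

$$
\alpha=\alpha_+=\frac{\Lambda}{\Lambda+1},\qquad \alpha_-=1-\alpha,\qquad \kappa=\Lambda-\Lambda^{-1}.
$$

Let $p^*(x,1)=e^*(x)$ and $p^*(x,0)=1-e^*(x)$, and define $\widehat p$ from $\widehat e$ in the same way. Given $X=x$ and $A=a$, the outcome has mean $\mu^*(x,a)$, distribution function $F(\cdot\mid x,a)$, and quantiles

$$
q^*_\pm(x,a)=\inf\{t:F(t\mid x,a)\ge\alpha_\pm\}.
$$

Statements about $x$ hold almost everywhere.

### 2.1 Identification of sharp bounds

For a threshold $q\in\mathbb R$, the transformed outcome is

$$
\begin{aligned}
R_\pm(y,q)&=\Lambda^{-1}y+(1-\Lambda^{-1})\Big(q+\frac{\{y-q\}_\pm}{1-\alpha}\Big)\\
&=\Lambda^{-1}y+\kappa\big((1-\alpha)q+\{y-q\}_\pm\big),
\end{aligned}\tag{1}
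$$

where the second line uses $1-\Lambda^{-1}=\kappa(1-\alpha)$. For a putative quantile function $\bar q$, define

$$
\rho^*_\pm(x,a,\bar q)=\mathbb E[R_\pm(Y,\bar q(x,a))\mid X=x,A=a],
$$

and abbreviate $\rho^*_\pm(x,a)=\rho^*_\pm(x,a,q^*_\pm)$. The targets $Y^\pm(x,a)$ are the solutions of the conditional outcome moment

$$
\mathbb E\big[\mathbb I(A=a)Y+\mathbb I(A\ne a)\rho^*_\pm(X,a)-Y^\pm(X,a)\mid X\big]=0.\tag{2}
$$

**Result 1** (Sharp Bounds; Dorn et al., 2021; Dorn and Guo, 2023). *In the marginal sensitivity model, $Y^\pm(x,a)$ are the sharp upper and lower bounds on $\mathbb E[Y(a)\mid X=x]$. The sharp CATE bounds are $\tau^\pm(x)=Y^\pm(x,1)-Y^\mp(x,0)$.*

Result 1 gives the targets their causal meaning. Our proofs do not use it.

## 3. The B-Learner pseudo-outcome

Collect the nuisances as $\eta=(e,q,\rho)$. The estimate $\widehat\eta$ is held fixed in all expectations, as is appropriate under cross-fitting.

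**Definition 1** (Pseudo-Outcome). For $a\in\{0,1\}$, with every nuisance evaluated at $(X,a)$, let

$$
\phi^\pm_a(Z,\widehat\eta)=\mathbb I(A=a)Y+\mathbb I(A\ne a)\widehat\rho_\pm+\mathbb I(A=a)\frac{1-\widehat p}{\widehat p}\big(R_\pm(Y,\widehat q_\pm)-\widehat\rho_\pm\big),
$$

and let $\phi^\pm_\tau=\phi^\pm_1-\phi^\mp_0$.

The B-Learner estimates $\tau^\pm$ by regressing $\phi^\pm_\tau$ on $X$. We state results for $\tau^+$, which involves the pairs $(a,\pm)=(1,+)$ and $(0,-)$. Appendix A covers $\tau^-$.

## 4. Theoretical properties of the pseudo-outcome

We first state the theorem, then give the inequality behind it and a refinement. Appendix B contains the proofs.

### 4.1 Orthogonality and bias

**Definition 2** (Conditional Bias). For $\diamond\in\{0,1,\tau\}$, let

$$
\mathcal E^\pm_\diamond(x;\widehat\eta)=\mathbb E\big[\phi^\pm_\diamond(Z,\widehat\eta)-\phi^\pm_\diamond(Z,\eta^*)\mid X=x\big].
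$$

**Assumption 1** (Boundedness). There are constants $\epsilon>0$ and $M<\infty$ such that:

(i) $e^*(x)$ and $\widehat e(x)$ lie in $[\epsilon,1-\epsilon]$;

(ii) for both pairs $(a,\pm)$, the conditional density $f(t\mid x,a)$ exists and is at most $M$ for all $t$ between $q^*_\pm(x,a)$ and $\widehat q_\pm(x,a)$, endpoints included.

This is Assumption 2 of Oprescu et al. (2023) with its bounds on $Y$, $q$ and $\rho$ removed. The next result is their Theorem 1 with the constants written out.

**Theorem 1** (Conditional Neyman Orthogonality). *Under Assumption 1, the following hold.*

*(a) The pseudo-outcomes $\phi^+_1$ and $\phi^-_0$ are Neyman-orthogonal characterizations of the moment (2). That is, for both pairs,*

$$
\mathbb E[\phi^\pm_a(Z,\eta^*)\mid X=x]=Y^\pm(x,a),\qquad
\frac{d}{ds}\,\mathcal E^\pm_a\big(x;\eta^*+s(\widehat\eta-\eta^*)\big)\Big|_{s=0^+}=0.
$$

*(b) The absolute bias satisfies*

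$$
\begin{aligned}
|\mathcal E^+_\tau(x;\widehat\eta)|\le{}&\frac{|\widehat e(x)-e^*(x)|}{\epsilon}\Big(|\widehat\rho_+(x,1)-\rho^*_+(x,1)|+|\widehat\rho_-(x,0)-\rho^*_-(x,0)|\Big)\\
&+\frac{\kappa M}{2\epsilon}\Big(\big(\widehat q_+(x,1)-q^*_+(x,1)\big)^2+\big(\widehat q_-(x,0)-q^*_-(x,0)\big)^2\Big).
\end{aligned}
$$

*(c) Even without condition (ii), the signed bias satisfies*

$$
\mathcal E^+_\tau(x;\widehat\eta)\ge-\frac{|\widehat e(x)-e^*(x)|}{\epsilon}\Big(|\widehat\rho_+(x,1)-\rho^*_+(x,1,\widehat q_+)|+|\widehat\rho_-(x,0)-\rho^*_-(x,0,\widehat q_-)|\Big).
$$

**One inequality.** Let $S_\pm(x,a)$ be the closed interval with endpoints $\rho^*_\pm(x,a)$ and $\rho^*_\pm(x,a,\widehat q_\pm)$. With nuisances evaluated at $(x,a)$, we prove that every $c\in S_\pm(x,a)$ satisfies

$$
0\;\le\;\pm\Big[\mathcal E^\pm_a(x;\widehat\eta)-\Big(1-\frac{p^*}{\widehat p}\Big)(\widehat\rho_\pm-c)\Big]\;\le\;\frac{\kappa M}{2\epsilon}\,(\widehat q_\pm-q^*_\pm)^2.\tag{3}
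$$

The first endpoint gives (a) and (b), and the second gives (c).

**Density conditions.** Assumption 1 of Kallus and Oprescu (2023) requires a Jacobian determinant bounded away from zero and moments with bounded second derivatives. For the moment system in the original proof, these amount to a lower bound on $f$ and a bound on $|f'|$. Neither is among the hypotheses stated by Oprescu et al. The direct proof confirms that their theorem holds without them.

### 4.2 An interval of valid regressions

Choosing the best $c$ in (3) improves (b) and (c) at once.

**Corollary 1** (Interval Robustness). *Let $D(x)$ be the distance from $\widehat\rho_+(x,1)$ to $S_+(x,1)$ plus the distance from $\widehat\rho_-(x,0)$ to $S_-(x,0)$. Parts (b) and (c) of Theorem 1 remain true with the sum of the two regression errors replaced by $D(x)$.*

In particular, if each fitted regression lies anywhere in its interval, the expected pseudo-outcome is a valid upper bound whatever the propensity error.

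## 5. Conclusion

Orthogonality, double sharpness and double validity of the B-Learner pseudo-outcome all follow from (3). Its proof uses only that two weights are positive and nearly equal, and that a distribution function crosses a level at its quantile with bounded slope. The result can replace the original theorem wherever that theorem enters the second-stage analysis.

## Appendix A. Results for CATE lower bounds

The proof of (3) below applies to either arm and either sign, and $-\mathcal E^-_\tau=(-\mathcal E^-_1)+\mathcal E^+_0$. Theorem 1 and Corollary 1 therefore hold with $-\mathcal E^-_\tau$ in place of $\mathcal E^+_\tau$, provided the pairs $(1,-)$ and $(0,+)$ are used throughout, including in Assumption 1.

## Appendix B. Proofs

**Proof of Theorem 1.** Fix $x$, an arm $a$ and a sign, and drop them from the notation for the nuisances and for $F$. Put

$$
m(q)=\mathbb E[R_\pm(Y,q)\mid X=x,A=a],\qquad u=1-p^*,\qquad v=p^*\,\frac{1-\widehat p}{\widehat p}.
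$$

Then $S_\pm(x,a)$ has endpoints $m(q^*)$ and $m(\widehat q)$, and $u-v=1-p^*/\widehat p$. Condition (i) gives $u,v\in(0,1/\epsilon]$ and $|u-v|\le|\widehat e-e^*|/\epsilon$.

*Step 1: the bias.* Averaging Definition 1 term by term shows that $\phi_a^\pm(Z,\widehat\eta)$ has conditional mean $p^*\mu^*+u\widehat\rho+v(m(\widehat q)-\widehat\rho)$. At $\widehat\eta=\eta^*$ this is $p^*\mu^*+u\,m(q^*)$, which equals $Y^\pm(x,a)$ by (2). This proves the first claim in (a). Subtracting the two means gives

$$
\mathcal E^\pm_a=u\big(\widehat\rho-m(q^*)\big)+v\big(m(\widehat q)-\widehat\rho\big).\tag{4}
$$

*Step 2: the interval.* By (1), $t\mapsto R_\pm(y,t)$ is continuous and piecewise linear, with slope $\pm\kappa(\mathbb I(y\le t)-\alpha_\pm)$ for $t\ne y$. Integrate this bounded slope from $q^*$ to $\widehat q$ and average over $y$:

$$
\pm\big(m(\widehat q)-m(q^*)\big)=\kappa\int_{q^*}^{\widehat q}\big(F(t)-\alpha_\pm\big)\,dt\;\in\;\Big[0,\ \frac{\kappa M}{2}(\widehat q-q^*)^2\Big].\tag{5}
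$$

The oriented integral is nonnegative because $F\ge\alpha_\pm$ to the right of $q^*$ and $F<\alpha_\pm$ to its left. Only the upper bound uses (ii). Under that condition $F$ is continuous at $q^*$, so $F(q^*)=\alpha_\pm$, and $|F(t)-\alpha_\pm|\le M|t-q^*|$ on the range of integration.

*Step 3: regrouping.* For any $c$, equation (4) can be written as

$$
\mathcal E^\pm_a-(u-v)(\widehat\rho-c)=u\big(c-m(q^*)\big)+v\big(m(\widehat q)-c\big).
$$

If $c\in S_\pm(x,a)$, the numbers $\pm(c-m(q^*))$ and $\pm(m(\widehat q)-c)$ are nonnegative and add up to the quantity in (5). Since $u,v\in(0,1/\epsilon]$, this proves (3).

It remains to read off the theorem. The bias $\mathcal E^+_\tau$ is the sum of $\pm\mathcal E^\pm_a$ over the pairs $(1,+)$ and $(0,-)$. Taking $c=m(q^*)$ in (3) for each pair gives (b). Taking $c=m(\widehat q)$ and using only the left inequality gives (c). Finally, for $s\in[0,1]$, the nuisance $\eta^*+s(\widehat\eta-\eta^*)$ satisfies Assumption 1 with the same constants, and its errors are $s$ times those of $\widehat\eta$. By (3) with $c=m(q^*)$, its bias is $O(s^2)$, which completes (a). $\square$

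**Proof of Corollary 1.** For each pair, apply (3) with $c$ the point of $S_\pm(x,a)$ nearest to $\widehat\rho_\pm(x,a)$, and add the two inequalities. $\square$
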